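# ON THE MINIMAX LENGTH OF DISTRIBUTION-FREE CONFIDENCE INTERVALS FOR DEBLURRED IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short a pointwise confidence interval for a deblurred image, or for its derivative, can be when the distribution of the i.i.d. noise is completely unknown. The image obeys known smoothness and decay bounds and is sampled on a polynomially expanding grid. The blur is known and mildly ill-posed, with a regular, nonvanishing Fourier transform. We construct equal-tailed intervals that keep their level for every sample size and every noise distribution. For each distribution with finite Fisher information, with or without moments, their length asymptotically attains a minimax lower bound, including the constant. The bound is a sum of two explicit terms. The first depends on the noise only through its Fisher information. The second, absent for derivatives, is the price of not knowing the zero level of the noise. If the information is infinite, the first term is replaced by one of smaller order. For sharp-edged noise, such as uniform or exponential noise, we find that order up to a logarithmic factor.

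**Keywords:** inverse problems, deblurring, distribution-free confidence intervals, minimax lower bound, Fisher information.

**Mathematics Subject Classification:** 62G08, 62G15, 62G20, 62G35.

## 1. INTRODUCTION

Deblurring is a basic example of a statistical inverse problem. Undoing a convolution amplifies the noise, so a restored image is of limited use without a statement of its accuracy. Such a statement depends on the distribution of the noise, which is rarely known.

For non-periodic convolution, pointwise confidence intervals were proposed by Bissantz and Birke [5], who handled the unknown distribution by a normal approximation and by the residual bootstrap. Biel and Szkutnik [4] revised the proofs and corrected the bootstrap intervals. Additive models and confidence bands were treated in [13, 18]. These results are asymptotic, concern linear estimators and require at least a finite variance.

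Optimal intervals for linear functionals are well understood when the noise is Gaussian. Donoho [10] expressed their length through a modulus of continuity. Armstrong and Kolesár [1] obtained exactly optimal one-sided limits, with asymptotic extensions to other errors under moment conditions. In location problems, the variance can be replaced by the inverse Fisher information without knowing the error density [20]. In direct regression, related results are known for regular [16], heavy-tailed [7] and one-sided [15] errors, but they concern estimation and asymptotic approximations. Finite-sample confidence bands can be obtained by inverting sign tests [11]. For the mean of a bounded variable, finite-sample validity is compatible with efficiency [19], whereas for an unrestricted mean no useful interval exists, by the theorem of Bahadur and Savage [2].

In this paper, we determine how far the intervals of [4] can be improved, in validity and in length simultaneously. To our knowledge, neither distribution-free intervals nor an exact minimax length under an unknown noise law have been available for this model.

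Let $G=\{-n,\dots,n\}^d$, $M=|G|$ and $\nu=na_n$, where $a_n\to0$. The points $z_k=k/\nu$, $k\in G$, fill the window $W=[-1/a_n,1/a_n]^d$. One observes

$$Y_k=g(z_k)+\epsilon_k,\qquad g=\Psi*\theta,\qquad k\in G,\tag{1.1}$$

where $\Psi$ is known and the $\epsilon_k$ are i.i.d. with an arbitrary law $F$. The target is $D\theta:=\theta^{(\mathbf j)}(z)$, for a fixed point $z$ and a multi-index $\mathbf j$ of order $j\ge0$.

Suppose that $\theta$ has smoothness $q$ and the blur has degree $\beta$, and put

$$\rho=\frac{q-j}{2q+2\beta+d}.$$

The intervals of [4] are asymptotically valid for a fixed image and a fixed centered $F$ with finite variance. Because of undersmoothing, their length is of larger order than $\nu^{-d\rho}$.

We assume known smoothness and decay bounds, a regular blur and a polynomially expanding window. We then construct equal-tailed intervals valid for all $n$ and all $F$, whose length is at most

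$$\big(K\,I(F)^{-\rho}+o_P(1)\big)\nu^{-d\rho}+\mathbb 1_{j=0}\,b_n .$$

Here $I(F)$ is the Fisher information, and $K$ and $b_n$ are explicit. When $I(F)<\infty$, this sum cannot be reduced by any constant factor. Its first term cannot be reduced even if $F$ is known.

The expanding window is what defeats the Bahadur–Savage obstruction. The periphery of a decaying image is nearly dark, so it reveals the zero level of the noise, and $b_n$ is the accuracy with which it does so. The results are stated and proved in Section 2. In Section 3, they are evaluated for the blur used in the simulations of [4, 5].

## 2. MAIN RESULTS

We write $\mathcal Ff(\omega)=\int e^{i\langle\omega,x\rangle}f(x)\,dx$ and $[f]=(2\pi)^{-d}\int f(\omega)\,d\omega$. The following conditions are in force throughout.

(A1) $\Psi$ is real and integrable, $\int\Psi=1$, and $\|\omega\|^\beta\mathcal F\Psi(\omega)\to C_\Psi\ne0$ as $\|\omega\|\to\infty$, for some $\beta>0$.

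(A2) $\mathcal F\Psi$ is smooth and has no zeros, and $|\partial^{\mathbf m}(1/\mathcal F\Psi)(\omega)|\le C_{\mathbf m}(1+\|\omega\|)^{\beta-|\mathbf m|}$ for every multi-index $\mathbf m$.

(A3) $\theta$ is real and continuous, and $\|\theta\|_*:=\big[\,|\mathcal F\theta|\,(1+\|\omega\|^q)\big]\le A$, where $q>j$.

(A4) $\int|\Psi*\theta(x)|\,\|x\|^r\,dx\le B$, where $r>0$.

(A5) $n^{c_0-1}\le a_n\le n^{-c_0}$ for some $c_0>0$ and all large $n$.

Conditions (A1), (A3) and (A4) are normalized, quantitative versions of (A2)–(A4) in [4], with $q=s-1$. Conditions (A2) and (A5) are additional. The Laplace kernel on the line satisfies (A1) and (A2), and so do the kernels with $\mathcal F\Psi=(1+\|\omega\|^2)^{-\beta/2}$ in any dimension.

Let $\Theta$ be the class defined by (A3) and (A4), with known positive $q,r,A,B$. Fix $\alpha\in(0,1)$ and let $\zeta=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. We call an interval $[L,U]$ *honest* if

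$$\mathbb P_{\theta,F}(L>D\theta)\le\alpha/2,\qquad \mathbb P_{\theta,F}(U<D\theta)\le\alpha/2\tag{2.1}$$

for all $\theta\in\Theta$ and all $F$. The tails are treated equally, as in [4].

Requiring (2.1) only for centered laws with finite variance would give the same notion. Indeed, every law is a total variation limit of such laws: truncate it, and restore the mean with a small, distant atom.

Let $I(F)=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. Define

$$p(\omega)=\big(|\omega^{\mathbf j}|-\|\omega\|^q\big)_+,\qquad V^2=|C_\Psi|^{-2}\big[p^2\|\omega\|^{2\beta}\big],$$

$$K=2\Big(\frac{A}{1-2\rho}\Big)^{1-2\rho}\Big(\frac{\zeta V}{2\rho}\Big)^{2\rho},\qquad b_n=\frac{2B\,a_n^{d+r}}{\int_{[-1,1]^d}\|x\|^r\,dx}.$$

The critical length is

$$\ell_n(F)=K\,I(F)^{-\rho}\,\nu^{-d\rho}+\mathbb 1_{j=0}\,b_n,\tag{2.2}$$

with $\infty^{-\rho}=0$. By the weighted inequality between the arithmetic and geometric means,

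$$K\,I(F)^{-\rho}=\inf_{c>0}\big\{2Ac^{q-j}+2\zeta V I(F)^{-1/2}c^{-\beta-j-d/2}\big\}.\tag{2.3}$$

For Gaussian $F$, this is the modulus of [1, 10] evaluated for our class.

In the proofs, we use

$$\mu=q+\beta,\qquad h_n=\nu^{-d/(2\mu+d)},\qquad \delta_n=h_n^{q-j}=\nu^{-d\rho},$$

so that $(\nu h_n)^{-d/2}=h_n^\mu$. The letter $C$ denotes varying constants, and $N$ an arbitrarily large fixed exponent.

### 2.1. A LOWER BOUND FOR THE LENGTH

**Theorem 2.1.** *Assume (A1)–(A5). For any sequence of honest intervals, any law $F$ and any $\varepsilon\in(0,1)$,*

$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\mathbb P_{\theta,F}\big(U-L\ge(1-\varepsilon)\ell_n(F)\big)>0 .$$

*If (2.1) is required only for this one law $F$, the conclusion holds with $b_n$ deleted from (2.2).*

*Proof.* Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under two admissible pairs $(\theta_0,F_0)$ and $(\theta_1,F)$. Let $\Pi$ be the largest power against $\mathbb P_1$ of a level $\alpha/2$ test of $\mathbb P_0$. The event $\{L>D\theta_0\}$ defines such a test, so

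$$\mathbb P_1(U-L\ge D\theta_1-D\theta_0)\ge1-\alpha/2-\Pi .\tag{2.4}$$

We build the two images from a local perturbation and a change of level.

*The local perturbation.* If $I(F)=\infty$, put $f=0$. Otherwise, let $u\ge0$ be smooth, even, nonzero and compactly supported in the bounded open set $\{p>0\}\setminus\{0\}$. For $t,h>0$, define a real function $f$ by

$$\mathcal Ff(\omega)=t\,h^{q+d}\,i^j\operatorname{sgn}(\omega^{\mathbf j})\,u(h\omega)\,e^{i\langle\omega,z\rangle}.\tag{2.5}$$

By (A1) and (A2), every derivative of $h^{-\beta}\mathcal F\Psi(\cdot/h)$ stays bounded on the support of $u$ as $h\to0$. Integration by parts gives

$$|\Psi*f(x)|\le Ct\,h^\mu(1+\|x-z\|/h)^{-N}.\tag{2.6}$$

Take $h=ch_n$. For large $n$, the spectrum of $\Psi*f$ lies in the ball of radius $\nu$, and hence $\sum_{k\in\mathbb Z^d}(\Psi*f)(z_k)^2=\nu^d\int(\Psi*f)^2$. The terms with $k\notin G$ are negligible by (2.6). Therefore

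$$Df=tc^{q-j}\big[|\omega^{\mathbf j}|u\big]\delta_n,\qquad \|f\|_*\to t\big[\|\omega\|^qu\big],$$

$$\sum_{k\in G}(\Psi*f)(z_k)^2\to t^2c^{2\mu+d}|C_\Psi|^2\big[u^2\|\omega\|^{-2\beta}\big].$$

Consider these expressions at $u_0=p\|\omega\|^{2\beta}$, for which

$$\big[u_0^2\|\omega\|^{-2\beta}\big]=|C_\Psi|^2V^2,\qquad \big[|\omega^{\mathbf j}|u_0\big]=\big[\|\omega\|^qu_0\big]+|C_\Psi|^2V^2 .$$

Define $t_0$ and $c$ by $t_0[\|\omega\|^qu_0]=A$ and $t_0c^{\mu+d/2}|C_\Psi|^2V\sqrt{I(F)}=\zeta$. Then $2t_0c^{q-j}[|\omega^{\mathbf j}|u_0]$ equals the expression in braces in (2.3).

Now take $t=(1-\varepsilon/2)t_0$, and choose $u$ with $(u-u_0)\|\omega\|^{-\beta}$ sufficiently small in $L^2$. We obtain

$$\lim\|f\|_*<A,\qquad \lim I(F)\sum_{k\in G}(\Psi*f)(z_k)^2<\zeta^2,\qquad 2Df\ge(1-\varepsilon)KI(F)^{-\rho}\delta_n .$$

Moreover, $\int|\Psi*f|\,\|x\|^r\,dx\to0$ by (2.6).

*The change of level.* Choose a smooth, compactly supported $\chi\ge0$, equal to 1 on $[-1,1]^d$, such that

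$$(1-\varepsilon/2)\int\chi(x)\|x\|^r\,dx<\int_{[-1,1]^d}\|x\|^r\,dx .$$

Define $\varphi_n$ by $\mathcal F\varphi_n(\omega)=a_n^{-d}\mathcal F\chi(\omega/a_n)/\mathcal F\Psi(\omega)$. Then $\Psi*\varphi_n=\chi(a_n\cdot)$, which equals 1 on $W$. By (A2) and dominated convergence, $\|\varphi_n\|_*=O(1)$ and $\varphi_n(z)\to1$.

Put $y_n=\mathbb 1_{j=0}(1-\varepsilon/2)b_n/2$ and

$$\theta_1=f+y_n\varphi_n,\qquad\theta_0=-\theta_1 .$$

For large $n$, both images belong to $\Theta$, and $D\theta_1-D\theta_0\ge(1-\varepsilon)\ell_n(F)$.

*Testing.* Let $F_0$ be $F$ shifted by $2y_n$. Under $\mathbb P_1$ and $\mathbb P_0$, the data are then distributed as $\pm(\Psi*f)(z_k)+y_n+\epsilon_k$ with $\epsilon_k\sim F$. If $f=0$, then $\Pi=\alpha/2$, and (2.4) gives the claim.

Otherwise, we use local asymptotic normality of location families (cf. [12, Ch. VI]). If $I(F)<\infty$, $\max_k|x_k|\to0$ and $I(F)\sum_kx_k^2\to s^2$, then the log-likelihood ratio of $(\epsilon_k+x_k)$ to $(\epsilon_k)$ is asymptotically $\mathrm N(-s^2/2,s^2)$ under the latter. The best power at level $\alpha/2$ therefore tends to $\Phi(s-\zeta)$. Here $x_k=2(\Psi*f)(z_k)$ and $s<2\zeta$, so $\lim\Pi<1-\alpha/2$, and (2.4) applies.

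For the last assertion, take $y_n=0$. $\square$

### 2.2. CONSTRUCTION OF DISTRIBUTION-FREE INTERVALS

For a candidate image $\vartheta\in\Theta$, let $e_k=Y_k-(\Psi*\vartheta)(z_k)$ be its residuals. We apply two tests to them. A crude screen, at a very small level, removes candidates far from the truth, as in the treatment of nuisance parameters in [3]. A permutation test on the central pixels then determines the length. The second test is tuned on the peripheral pixels, so we split the grid into

$$G_0=\{k\in G:\ \|k\|_\infty\le n/2\},\qquad\Gamma=G\setminus G_0 .$$

*The screen.* A box is a nonempty product of integer intervals contained in $G$. For a box $Q$ and a half-line $J$, let $e_Q(J)$ be the fraction of $k\in Q$ with $e_k\in J$. Put $\lambda=1+\sqrt{\log(8M^4/\alpha)}$. A candidate *passes the screen* if

$$\big|\sqrt{e_Q(J)}-\sqrt{e_{Q'}(J)}\big|\le\lambda\big(|Q|^{-1/2}+|Q'|^{-1/2}\big)\quad\text{for all }Q,Q',J.\tag{2.7}$$

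Square roots of counts are used in a related way for location estimation in [8].

*The weights.* A *filter* is a real function $P\in C_c^\infty(\mathbb R^d)$ that equals $\omega^{\mathbf j}$ near the origin and satisfies

$$P(-\omega)=(-1)^jP(\omega),\qquad |\omega^{\mathbf j}-P(\omega)|\le\|\omega\|^q .$$

Define $V(P)$ as $V$, with $P$ in place of $p$.

There is a sequence of filters with $V(P)\to V$. To see this, take

$$P(\omega)=\omega^{\mathbf j}-\|\omega\|^q\chi_1(\omega)\,\chi_2(\omega^{\mathbf j}/\|\omega\|^q).$$

Here $\chi_1$ is smooth, even and $[0,1]$-valued, vanishes near 0, and equals 1 outside a shrinking ball. The function $\chi_2$ is smooth, odd and $[-1,1]$-valued, equals the identity on $[-1/2,1/2]$, and tends uniformly to $x\mapsto\max\{-1,\min\{1,x\}\}$. Then $|P|\to p$ boundedly and almost everywhere, with supports in a fixed ball.

Given a filter and a bandwidth $h$, define a real kernel $\kappa$ and weights by

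$$\mathcal F\kappa(\omega)=\frac{(-i)^jh^{-j}P(h\omega)}{\mathcal F\Psi(\omega)},\qquad w_k=\nu^{-d}\kappa(z-z_k),\quad k\in\mathbb Z^d .$$

For $k\in G_0$, let $v_k=w_k-\bar w$, where $\bar w$ is the average of $w_k$ over $G_0$. Thus $\sum v_k=0$.

*The permutation test.* Given a score function $\psi\in C_c^\infty(\mathbb R)$, let

$$T(e)=\sum_{k\in G_0}v_k\psi(e_k).$$

Permute $(e_k)_{k\in G_0}$ uniformly at random, and put $\alpha'=(1-1/M)\alpha/2$. Let $t^+(e)$ be the smallest number that the permuted statistic exceeds with probability at most $\alpha'$. Define the lower critical value $t^-(e)$ symmetrically.

*Tuning.* Enumerate all triples $(\psi_l,P_l,c_l)$, $l\ge1$, in which:

- $\psi_l$ belongs to a fixed countable subset of $C_c^\infty(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$;
- $P_l$ belongs to the above sequence of filters;
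- $c_l$ is a positive rational number.

For a law $H$, let $\sigma_H(\psi)$ be the standard deviation of $\psi$ under $H$, and put

$$\Lambda_l(H)=2Ac_l^{q-j}+2\zeta\,\sigma_H(\psi_l)V(P_l)\,c_l^{-\beta-j-d/2}.$$

Let $\hat F$ be the empirical law of the raw peripheral pixels $Y_k$, $k\in\Gamma$. Given an integer $l_n$, let $\hat l$ be the first minimizer of $\Lambda_l(\hat F)$ among those $l\le l_n$ with $\int\psi_l'\,d\hat F\ge1$. If there is no such $l$, put $\hat l=1$. This is a variational estimate of the score, in the spirit of [9].

With $\psi=\psi_{\hat l}$, $P=P_{\hat l}$ and $h=c_{\hat l}h_n$, define

$$\begin{aligned}L&=\inf\{D\vartheta:\ \vartheta\in\Theta\text{ passes the screen},\ T(e)\le t^+(e)\},\\ U&=\sup\{D\vartheta:\ \vartheta\in\Theta\text{ passes the screen},\ T(e)\ge t^-(e)\}.\end{aligned}\tag{2.8}$$

If $L>U$, replace both by the point between them closest to zero. This can only reduce the probabilities in (2.1). Since $(\Theta,\|\cdot\|_*)$ is Polish and the constraints are Borel, $L$ and $U$ are universally measurable.

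**Theorem 2.2.** *Assume (A1)–(A5).*

(a) *The interval (2.8) is honest for every $n$ and every choice of $l_n$.*

(b) *There is a sequence $l_n\to\infty$, depending neither on $F$ nor on $\theta$, such that for every law $F$ and every $\varepsilon>0$,*

$$\sup_{\theta\in\Theta}\mathbb P_{\theta,F}\big(U-L>\ell_n(F)+\varepsilon\nu^{-d\rho}\big)\to0 .$$

*Proof of* (a). Let $\Omega_n$ be the event that

$$\big|\sqrt{\epsilon_Q(J)}-\sqrt{F(J)}\big|\le\lambda|Q|^{-1/2}\quad\text{for all }Q,J.\tag{2.9}$$

By the quantile transformation, it suffices to bound $\mathbb P(\Omega_n^c)$ for the uniform law on $(0,1)$. Okamoto's inequality [17] states that a binomial proportion $\hat\pi$, from $m$ trials with success probability $\pi$, satisfies

$$\mathbb P\big(|\sqrt{\hat\pi}-\sqrt\pi|>x/\sqrt m\big)\le2e^{-x^2}.$$

Apply it with $x=\lambda-1$ to all boxes, of which there are at most $M^2$, and to the half-lines with endpoints $1/M,\dots,(M-1)/M$. By monotonicity, passing to arbitrary endpoints costs at most $M^{-1/2}\le|Q|^{-1/2}$. Hence

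$$\mathbb P(\Omega_n^c)\le4M^3e^{-(\lambda-1)^2}=\alpha/(2M).$$

On $\Omega_n$, the true image passes the screen. Given the peripheral pixels, $\hat l$ is fixed and $(\epsilon_k)_{k\in G_0}$ is exchangeable. Each of the events $T(\epsilon)>t^+(\epsilon)$ and $T(\epsilon)<t^-(\epsilon)$ therefore has probability at most $\alpha'$. Since $\alpha'+\alpha/(2M)=\alpha/2$, (2.1) follows. $\square$

### 2.3. ATTAINMENT OF THE LOWER BOUND

The extrema in (2.8) run over an infinite-dimensional set, and $F$ has no regularity. We show in three lemmas that the statistic is nevertheless linear in the candidate, up to a uniformly negligible error.

Two facts will be used repeatedly. First, (A1) and (A3) give $[\,|\mathcal Fg|(1+\|\omega\|)^\mu]\le C$ on $\Theta$. The blurred images are thus uniformly bounded and equicontinuous. Since $|e^{ix}-\sum_{m<\mu}(ix)^m/m!|\le2|x|^\mu$, we also have:

$$\text{on any cube of side }h,\ g\text{ is within }Ch^\mu\text{ of a polynomial of degree}<\mu.\tag{2.10}$$

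Second, write $\operatorname{osc}\phi=\max_W\phi-\min_W\phi$. If $\phi$ is the difference of two blurred images from $\Theta$, then $\int_W|\phi|\,\|x\|^r\,dx\le2B$. Hence $\min_W|\phi|\le b_n$, and

$$\max_W|\phi|\le b_n+\operatorname{osc}\phi .\tag{2.11}$$

**Lemma 2.3.** *Fix a filter $P$, and let $h\to0$ and $\nu h\to\infty$. Then*

$$\|v\|_2\sim V(P)h^{-\beta-j}(\nu h)^{-d/2},\quad \|v\|_\infty=O\big(h^{-\beta-j}(\nu h)^{-d}\big),\quad\|v\|_1=O(h^{-\beta-j}).\tag{2.12}$$

*For a regular partition of $\mathbb R^d$ into half-open cubes $S$ of side $h'\in[1/\nu,h]$,*

$$\sum_S\Big(\sum_{k\in G_0:\,z_k\in S}v_k^2\Big)^{1/2}=O\big(h^{-\beta-j}(\nu h')^{-d/2}\big).\tag{2.13}$$

*For large $n$, uniformly in $\vartheta_1,\vartheta_2\in\Theta$, the function $\phi=\Psi*(\vartheta_2-\vartheta_1)$ satisfies*

$$D\vartheta_2-D\vartheta_1\le\sum_{k\in G_0}v_k\phi(z_k)+2Ah^{q-j}+\mathbb 1_{j=0}b_n+\operatorname{osc}\phi+O(n^{-N}).\tag{2.14}$$

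*Proof.* By (A2), $|\partial^{\mathbf m}\mathcal F\kappa(\omega)|\le C(1+\|\omega\|)^{\beta+j-|\mathbf m|}$ uniformly in $h$, and $\mathcal F\kappa$ vanishes for $\|\omega\|>C/h$. A smooth dyadic partition of unity and integration by parts give

$$|\kappa(x)|\le C\sum_{m:\,1\le2^m\le C/h}2^{m(\beta+j+d)}(1+2^m\|x\|)^{-N}.$$

This majorant has integral $O(h^{-\beta-j})$ and maximum $O(h^{-\beta-j-d})$, and it varies by a bounded factor on cubes of side at most $h$. This proves (2.13) and the last two bounds in (2.12) for $(w_k)_{k\in\mathbb Z^d}$ in place of $v$. With (A5), it also gives $\sum_{k\notin G_0}|w_k|=O(n^{-N})$.

By Poisson summation, for large $n$,

$$\sum_{k\in\mathbb Z^d}w_ke^{-i\langle\omega,z_k\rangle}=\mathcal F\kappa(\omega)e^{-i\langle\omega,z\rangle}\quad(\|\omega\|\le\nu),\qquad \sum_{k\in\mathbb Z^d}w_k^2=\nu^{-d}\big[|\mathcal F\kappa|^2\big].$$

The second identity and dominated convergence give the first relation in (2.12) for $w$. The first identity at $\omega=0$ gives $\sum_{k\in\mathbb Z^d}w_k=\mathbb 1_{j=0}$, so $\bar w=O(1/M)$. Subtracting $\bar w$ changes the squared $\ell^2$-norm by $O(1/M)$, the $\ell^1$-norm by $O(1)$, and the left side of (2.13) by $O((\nu h')^{-d/2})$. This proves (2.12) and (2.13).

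Next, write $\sum_{k\in\mathbb Z^d}w_k\phi(z_k)-D(\vartheta_2-\vartheta_1)$ as the integral of $(2\pi)^{-d}\mathcal F(\vartheta_2-\vartheta_1)$ against a multiplier. For $\|\omega\|\le\nu$, the modulus of the multiplier is

$$|h^{-j}P(h\omega)-\omega^{\mathbf j}|\le h^{q-j}\|\omega\|^q.$$

For $\|\omega\|>\nu$, it is at most $\|\omega\|^j+Ch^{-\beta-j}\|\omega\|^{-\beta}=o(h^{q-j})\|\omega\|^q$. For large $n$, the integral is therefore at most $2Ah^{q-j}$ in absolute value.

Finally, $\sum_{\mathbb Z^d}w_k\phi(z_k)$ differs from $\sum_{G_0}v_k\phi(z_k)$ by $\mathbb 1_{j=0}$ times the average of $\phi(z_k)$ over $G_0$, up to $O(n^{-N})$. Now (2.11) gives (2.14). $\square$

The strength of the screen is measured by

$$m_F(u)=\sup\big\{t\ge0:\ |\sqrt{F(J+t)}-\sqrt{F(J)}|\le u\ \text{ for all half-lines }J\big\}.$$

For every law $F$,

$$m_F(u)=O(u)\quad\text{as }u\to0.\tag{2.15}$$

Indeed, choose $R$ with $F((-R,R])\ge1/2$. If $t>0$ belongs to the set above, every interval $(x,x+t]$ has mass at most $2u$. Hence $1/2\le2u(2R/t+1)$, which gives $t\le16Ru$ for $u\le1/8$.

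**Lemma 2.4.** *There is a constant $C$, independent of $F$, with the following property. Let $a_n\le1$ and $C/\nu\le h\le1$. On $\Omega_n$, for every true image $\theta\in\Theta$ and every candidate $\vartheta$ that passes the screen,*

$$\operatorname{osc}\big(\Psi*(\theta-\vartheta)\big)\le Ch^\mu+2m_F\big(C\lambda(\nu h)^{-d/2}\big).$$

*Proof.* Put $\Delta=\Psi*(\theta-\vartheta)$ and $s=\operatorname{osc}\Delta$, so that $e_k=\epsilon_k+\Delta(z_k)$. We may assume that $s$ exceeds a large multiple of $h^\mu$.

Take a cube of side $h$ in $W$ that contains a maximum point of $\Delta$. By (2.10), $\Delta$ is within $s/16$ of a polynomial of degree less than $\mu$ on this cube. The polynomial oscillates there by at most $2s$, so its gradient is $O(s/h)$, by equivalence of norms on polynomials of bounded degree. Consequently,

$$\Delta\ge y:=\max_W\Delta-s/4$$

on a subcube of side $c_1h$, with a fixed $c_1>0$. Likewise, $\Delta\le y-s/2$ on such a subcube at a minimum point. The grid points in these subcubes form boxes $Q^+$ and $Q^-$, each with at least $(c_1\nu h/2)^d$ elements.

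Put $u=\lambda(c_1\nu h/2)^{-d/2}$. For a half-line $J$ unbounded to the left,

$$\epsilon_{Q^-}(J+s/2)\le e_{Q^-}(J+y),\qquad e_{Q^+}(J+y)\le\epsilon_{Q^+}(J).$$

Combining these inequalities with (2.7) and (2.9), we get

$$0\le\sqrt{F(J+s/2)}-\sqrt{F(J)}\le4u .$$

For half-lines unbounded to the right, the two counting inequalities are reversed, and $0\le\sqrt{F(J)}-\sqrt{F(J+s/2)}\le4u$. Thus $s/2\le m_F(4u)$. $\square$

Put $\eta_n=h_n^\mu\log n$ and

$$\mathcal S_n=\{\Delta=\Psi*(\theta-\vartheta):\ \theta,\vartheta\in\Theta,\ \operatorname{osc}\Delta\le\eta_n\}.$$

Apply Lemma 2.4 with $h=h_n$, and use (2.15) and $\lambda=O(\sqrt{\log n})$. For $n\ge n_0(F)$, on $\Omega_n$, every candidate that passes the screen then has $\Delta\in\mathcal S_n$.

**Lemma 2.5.** *Fix a triple $(\psi,P,c)$ and let $h=ch_n$. There are random variables $R_n\ge0$ with $\sup_F\mathbb ER_n\to0$ such that, for all $\Delta\in\mathcal S_n$ and $e_k=\epsilon_k+\Delta(z_k)$,*

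$$\Big|T(e)-T(\epsilon)-\int\psi'\,dF\sum_{k\in G_0}v_k\Delta(z_k)\Big|\le R_n\delta_n,\tag{2.16}$$

$$\pm t^\pm(e)\le\big(\zeta\sigma_F(\psi)V(P)c^{-\beta-j-d/2}+R_n\big)\delta_n .\tag{2.17}$$

*Proof.* All bounds below are uniform in $F$ and $\Delta$. By (2.12),

$$\|v\|_2\sim V(P)c^{-\beta-j-d/2}\delta_n,\qquad\|v\|_1=O(\delta_nh_n^{-\mu}),\qquad\|v\|_\infty=O(\delta_nh_n^\mu).$$

Write $\Delta=y+\Delta_0$ with $y=\Delta(0)$. On $W$, we have $|\Delta_0|\le\eta_n$ and, by (2.11), $|\Delta|\le\tau_n:=b_n+\eta_n$. By (A5), $\tau_n\log n\to0$. Taylor's formula gives

$$\psi(e_k)=\psi(\epsilon_k+y)+\psi'(\epsilon_k)\Delta_0(z_k)+O(\tau_n\eta_n).$$

The remainders contribute $O(\|v\|_1\tau_n\eta_n)=o(\delta_n)$ to $T(e)$. Further,

$$|T(\epsilon+y)-T(\epsilon)|\le\int_{-\tau_n}^{\tau_n}\Big|\sum_kv_k\psi'(\epsilon_k+x)\Big|\,dx .$$

The inner sum is centered because $\sum v_k=0$. The right side therefore has expectation $O(\tau_n\|v\|_2)=o(\delta_n)$.

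Since $\sum v_k\Delta_0(z_k)=\sum v_k\Delta(z_k)$, to prove (2.16) it remains to bound

$$\sum_kv_k\xi_k\Delta_0(z_k),\qquad\xi_k=\psi'(\epsilon_k)-\int\psi'\,dF .$$

Partition the space into cubes $S$ of side $h'=h_n/\log n$, with centers $x_S$. For large $n$, the cubes containing central pixels lie in $W$. On each of them, replace $\Delta_0$ by the polynomial from (2.10). The total error is $O(\|v\|_1h'^{\mu})=o(\delta_n)$.

In the variable $(x-x_S)/h'$, each polynomial has coefficients $O(\eta_n)$. The resulting sum is thus bounded by

$$C\eta_n\sum_S\sum_{|\mathbf m|<\mu}\Big|\sum_{k\in G_0:\,z_k\in S}v_k\xi_k\Big(\frac{z_k-x_S}{h'}\Big)^{\mathbf m}\Big|,$$

which does not involve $\Delta$. The $\xi_k$ are independent, centered and bounded, so by (2.13) the expectation is $O(\eta_n\delta_n(\log n)^{d/2})=o(\delta_n)$. This proves (2.16).

For (2.17), let $\hat\sigma(e)^2$ be the unbiased sample variance of $\psi(e_k)$, $k\in G_0$. Then

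$$|\hat\sigma(e)-\hat\sigma(\epsilon)|=O(\tau_n),\qquad\mathbb E|\hat\sigma(\epsilon)-\sigma_F(\psi)|=O(M^{-1/4}).$$

The permuted statistic has mean zero and standard deviation $\hat\sigma(e)\|v\|_2$. By Bolthausen's bound in the combinatorial central limit theorem [6], its standardized distribution function differs from $\Phi$ by at most

$$\frac{C\|v\|_\infty\|\psi\|_\infty}{\hat\sigma(e)\|v\|_2}=O\big(h_n^\mu/\hat\sigma(e)\big).$$

If $\hat\sigma(e)\ge h_n^{\mu/2}$, this gives $\pm t^\pm(e)\le(\zeta+o(1))\hat\sigma(e)\|v\|_2$. Otherwise, Chebyshev's inequality gives $\pm t^\pm(e)\le o(\delta_n)$. In both cases (2.17) follows. $\square$

*Proof of Theorem 2.2* (b). First consider the interval $[L_l,U_l]$ built from a fixed triple $l$, and suppose that $\int\psi_l'\,dF\ge1/2$. Work on $\Omega_n$ with $n\ge n_0(F)$.

Let $\vartheta_1$ and $\vartheta_2$ be candidates admitted in the definitions of $L_l$ and $U_l$, respectively, with residuals $e^1$ and $e^2$. If either does not exist, the length is zero. We have

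$$T(e^1)-T(e^2)\le t^+(e^1)-t^-(e^2).$$

Also $e^1_k-e^2_k=\phi(z_k)$, where $\phi=\Psi*(\vartheta_2-\vartheta_1)$. Lemma 2.5 therefore yields

$$\int\psi_l'\,dF\sum_kv_k\phi(z_k)\le\big(2\zeta\sigma_F(\psi_l)V(P_l)c_l^{-\beta-j-d/2}+4R_n\big)\delta_n .$$

Insert this into (2.14), noting that $\operatorname{osc}\phi\le2\eta_n=o(\delta_n)$ because $\beta>0$. If $n$ also exceeds a number $n_1(l)$ independent of $F$ and $\theta$, we obtain

$$U_l-L_l\le\Big(\frac{\Lambda_l(F)}{\min\{1,\int\psi_l'\,dF\}}+R_{n,l}\Big)\delta_n+\mathbb 1_{j=0}b_n,\tag{2.18}$$

where $R_{n,l}\ge0$ and $\sup_F\mathbb ER_{n,l}\to0$ for each $l$.

We turn to the tuning. By equicontinuity, $|g(x)|\ge\varepsilon$ forces $|g|\ge\varepsilon/2$ on a ball of fixed radius around $x$. For large $\|x\|$, this contradicts (A4). Hence $\max_{k\in\Gamma}|g(z_k)|\to0$ uniformly on $\Theta$. As $\psi_l$, $\psi_l^2$ and $\psi_l'$ are bounded and Lipschitz, the variables

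$$R'_{n,l}=|\Lambda_l(\hat F)-\Lambda_l(F)|+\Big|\int\psi_l'\,d(\hat F-F)\Big|$$

satisfy $\sup_{\theta,F}\mathbb ER'_{n,l}\to0$ for each $l$.

Choose $l_n\to\infty$ so slowly that eventually $n>n_1(l)$ for all $l\le l_n$, and

$$\sum_{l\le l_n}\sup_{\theta,F}\mathbb E(R_{n,l}+R'_{n,l})\to0 .$$

This choice depends neither on $\theta$ nor on $F$.

Finally, we use Huber's formula [14, Sec. 4.4], which holds for every law $F$:

$$I(F)=\sup\Big\{\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF}:\ \psi\in C_c^1(\mathbb R),\ \int\psi^2\,dF>0\Big\}.$$

By scaling and density, for any $\sigma>I(F)^{-1/2}$ our countable family contains a $\psi$ with $\int\psi'\,dF>1$ and $\sigma_F(\psi)<\sigma$. By (2.3), for any $\varepsilon'\in(0,1/2)$ there is thus an index $l^*$ with

$$\int\psi_{l^*}'\,dF>1,\qquad\Lambda_{l^*}(F)\le KI(F)^{-\rho}+\varepsilon' .$$

With probability tending to one, uniformly in $\theta$, the index $l^*$ is eligible in the definition of $\hat l$, and

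$$\Lambda_{\hat l}(F)\le KI(F)^{-\rho}+2\varepsilon',\qquad\int\psi'_{\hat l}\,dF\ge1-\varepsilon',\qquad R_{n,\hat l}\le\varepsilon' .$$

Since $\mathbb P(\Omega_n)\to1$ and $\varepsilon'$ is arbitrary, (2.18) completes the proof. $\square$

### 2.4. NOISE WITH A SHARP EDGE

For $I(F)=\infty$, Theorem 2.2 bounds the length by $o_P(\nu^{-d\rho})+\mathbb 1_{j=0}b_n$. The gain in the first term can be a power of $n$, and the same interval achieves it automatically. For $0<\gamma<2$, put

$$\rho_\gamma=\frac{q-j}{\gamma\mu+d}>\rho .$$

**Theorem 2.6.** *Assume (A1)–(A5).*

(a) *Suppose that $F((-\infty,x_0))=0$ and $F((-\infty,x_0+t))\ge c_2t^\gamma$ for $0<t\le1$, with some $x_0$ and $c_2>0$. Then, for large $n$ and all $\theta\in\Theta$, with probability at least $1-\alpha/(2M)$, the interval (2.8) satisfies*

$$U-L\le C(\nu^{-d}\log n)^{\rho_\gamma}+\mathbb 1_{j=0}b_n .$$

(b) *Suppose that the squared Hellinger distance between $F$ and its shift by $t$ is $O(|t|^\gamma)$. Then there is $c_3>0$ such that, for large $n$, every honest interval satisfies*

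$$\sup_{\theta\in\Theta}\mathbb P_{\theta,F}\big(U-L\ge c_3\nu^{-d\rho_\gamma}+\mathbb 1_{j=0}b_n/2\big)\ge(1-\alpha)/2 .$$

*Proof.* (a) The half-line $J=(-\infty,x_0)$ shows that $m_F(u)=O(u^{2/\gamma})$. Take $h=(\nu^{-d}\log n)^{1/(\gamma\mu+d)}$. By Lemma 2.4, on $\Omega_n$, the blurred difference $\phi$ of any two candidates that pass the screen has $\operatorname{osc}\phi=O(h^\mu)$.

Apply (2.14) with this $h$ and any fixed filter. Since $\sum v_k=0$,

$$\Big|\sum_kv_k\phi(z_k)\Big|\le\|v\|_1\operatorname{osc}\phi=O(h^{q-j}),$$

and the claim follows.

(b) Repeat the proof of Theorem 2.1 with $\varepsilon=1/2$, but use in (2.5) a fixed $u$, the bandwidth $h=\nu^{-d/(\gamma\mu+d)}$ and a small fixed $t$. Then $Df$ is a positive multiple of $h^{q-j}$. By (2.6) and subadditivity, the squared Hellinger distance between $\mathbb P_0$ and $\mathbb P_1$ is at most

$$C\sum_k|(\Psi*f)(z_k)|^\gamma\le Ct^\gamma h^{\gamma\mu}(\nu h)^d=Ct^\gamma .$$

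For small $t$, their total variation distance is at most $(1-\alpha)/2$. Hence $\Pi\le1/2$, and (2.4) applies. $\square$

In summary, under (A1)–(A5):

- the intervals (2.8) keep their level for every $n$ and every i.i.d. noise;
- if $I(F)<\infty$, they attain the minimax length $(1+o(1))\ell_n(F)$ among honest equal-tailed intervals;
- if $j\ge1$ or $b_n=o(\nu^{-d\rho})$, honest intervals of length $o_P(\nu^{-d\rho})$, uniformly on $\Theta$, exist at $F$ if and only if $I(F)=\infty$.

## 3. EXAMPLES

Let $d=1$, $j=0$ and $\Psi(x)=1.5\exp(-3|x|)$, as in the simulations of [4, 5]. Then $\beta=2$ and $C_\Psi=9$. For $q=2$ and $r=1$,

$$\ell_n(F)=2\Big(\frac{9A}{5}\Big)^{5/9}\Big(\frac{9\zeta V}{4}\Big)^{4/9}\big(I(F)\,na_n\big)^{-2/9}+2Ba_n^2,\qquad V^2=\frac{8}{25515\,\pi}.$$

The table compares the first term for three noise laws with its value for $\mathrm N(0,\sigma^2)$.

| Noise | $I(F)$ | Relative size of the first term |
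|---|---|---|
| Gaussian, variance $\sigma^2$ | $1/\sigma^2$ | $1$ |
| Laplace, variance $\sigma^2$ | $2/\sigma^2$ | $2^{-2/9}\approx0.86$ |
| Cauchy, scale $\sigma$ | $1/(2\sigma^2)$ | $2^{2/9}\approx1.17$ |

Cauchy noise, which is outside the scope of [4, 5], thus costs the same as Gaussian noise of variance $2\sigma^2$. Uniform and exponential noise satisfy both parts of Theorem 2.6 with $\gamma=1$. For them, the order $(na_n)^{-2/9}$ improves to $(na_n)^{-2/5}$, up to a factor $(\log n)^{2/5}$.

The two terms of $\ell_n(F)$ also determine the best window. For $I(F)<\infty$, their sum is smallest when $a_n$ is of order $n^{-1/10}$, and the length is then of order $n^{-1/5}$. For this blur, $\theta=g-g''/9$, so the inversion is local and by itself requires no expansion of the window. The expansion is needed to find the zero level of the noise.

Dropping the requirement of equal tails gains little. For $\alpha<1/2$, any interval with uniform coverage $1-\alpha$ satisfies (2.1) with $\alpha$ in place of $\alpha/2$. Theorem 2.1 then holds with $\zeta=\Phi^{-1}(1-\alpha)$. In the present example, at the 95% level, this lowers the bound by less than 8%.

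Unlike the bootstrap intervals of [4], the intervals (2.8) use the constants $A$ and $B$, on which the minimax length itself depends. They also involve a nonconvex optimization, and the sequence $l_n$ comes from a diagonal argument. They therefore establish what is attainable in the model, but we have not studied their computation or their length in small samples.
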